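\documentclass{scrartcl}

\usepackage[english]{babel}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setenumerate{label=\textup{(\alph*)}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EN}{\widehat{\mathbb{E}}_N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Critical regularization for ensemble-based solutions to singular optimal control of uncertain dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

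\begin{document}
\maketitle

{\small\noindent\textbf{Abstract.}
We study how much Tikhonov regularization is needed when a smooth control-affine problem with bounded controls is approximated using $N$ random scenarios. Optimal values and criticality measures need none, but optimal controls do. Suppose that the objective grows quadratically in the integrated control, and that the optimal control has an interior arc on which the Lie brackets of the control fields satisfy a nondegeneracy condition. For parameters $\alpha_N\to0$, we prove that the ensemble-based solutions converge in $L^2$ if and only if $N\alpha_N\to\infty$. The reason is that sampling violates the Goh condition, which rewards fast oscillations. If the optimal control is also continuous with interior values, we identify the limit distributions of the control error and of the excess cost when $N\alpha_N\to\kappa\in(0,\infty)$. Oscillations persist exactly when $\kappa$ lies below a random threshold, and they strictly increase the true cost. We verify the hypotheses for a class of statistical inverse problems, where the threshold is explicit.

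\medskip\noindent\textbf{AMS subject classifications.} 90C15, 49K45, 49J45, 62G20}

\section{Introduction}

This manuscript concerns the optimal control problem
\begin{align}\label{eq:ocp}
\min_{u\in\cU}\ g(u)\coloneqq\E[T(u,\xi)],\qquad T(u,\xi)\coloneqq F(x^u(1,\xi),\xi),
\end{align}
where the state $x^u(\cdot,\xi)\colon[0,1]\to\R^n$ solves
\begin{align}\label{eq:ode}
\dot x=f_0(t,x,\xi)+\sum_{i=1}^m u_i(t)f_i(x,\xi),\qquad x(0)=x_0(\xi).
\end{align}
The random element $\xi$ takes values in a complete separable metric space. The set $\cU\subset L^2(0,1;\R^m)$ consists of the controls with values in a nonempty, compact, convex set $U$.

Given independent copies $\xi^1,\xi^2,\dots$ of $\xi$ and numbers $\alpha_N\ge0$, the regularized sample average approximation (SAA) is
\begin{align}\label{eq:saa}
\min_{u\in\cU}\ \widehat J_N(u)\coloneqq\widehat g_N(u)+\frac{\alpha_N}{2}\|u\|_{L^2}^2,
\qquad \widehat g_N(u)\coloneqq\frac1N\sum_{i=1}^N T(u,\xi^i).
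\end{align}
Throughout, $u_N$ is a measurable choice of global solution to \eqref{eq:saa}.

For a regularizer with strong convexity parameter $\alpha$, Melnikov and Milz \cite{MM} bound the mean errors of SAA optimal values and criticality measures by a multiple of $N^{-1/2}(1+\alpha^{-1/2})$. They ask whether this dependence on $\alpha$ is optimal, and they point to statistical inverse problems. There, $\alpha$ must tend to zero, and the object of interest is the control itself. We show that the factor $\alpha^{-1/2}$ can be removed from their bounds, and that the product $N\alpha$ nevertheless decides whether the controls converge.

\subsection{Contributions}

The data are assumed to be smooth in the state and uniformly bounded (Assumption~\ref{a:smooth}). In (b) and (c), we also assume that $g$ grows quadratically around its minimizer $u^*$, measured in the integrated control (Assumption~\ref{a:growth}).

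\begin{enumerate}[wide,label=\textbf{(\alph*)}]
\item SAA optimal values and criticality measures converge at the rate $N^{-1/2}$, with a constant that does not depend on the regularizer (Theorem~\ref{thm:rates}).

\item Suppose that $u^*$ has an arc in the interior of $U$ on which the Lie brackets $[f_i,f_j]$ satisfy a nondegeneracy condition (Assumption~\ref{a:brackets}, which requires $m\ge2$). Outside this arc, $u^*$ may have any structure. Then, for $\alpha_N\to0$,
\[
\E\big[\|u_N-u^*\|_{L^2}^2\big]\to0\quad\text{if and only if}\quad N\alpha_N\to\infty
\]
(Theorem~\ref{thm:threshold}).

\item Suppose that $u^*$ is continuous with values in the interior of $U$. If $N\alpha_N\to\kappa\in(0,\infty)$, then
\[
\big(\|u_N-u^*\|_{L^2}^2,\ N[g(u_N)-g(u^*)]\big)\ \Rightarrow\ \big(2\mu'(\kappa),\ \cE-\mu(\kappa)+\kappa\mu'(\kappa)\big)
\]
in distribution (Theorem~\ref{thm:limit}). Here $\cE$ is the Gaussian quadratic form predicted by linearization. The random function $\mu\le0$ is the value of a variational problem for the area swept out by the integrated control. It is negative below a random threshold $\kappa^*$ and zero above it.

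The theorem also treats $N\alpha_N\to0$ and, for $u^*\in W^{1,2}$, the window $N^{-1}\ll\alpha_N\ll N^{-1/2}$. In this window the integrated controls are asymptotically normal. Under the condition in (b), the window gives a strictly smaller asymptotic mean excess cost than every finite $\kappa$. In contrast, if the control fields commute, the controls converge without any regularization (Proposition~\ref{prop:commuting}).

\item We apply these results to recovering an input from noisy trajectories by least squares. A rank condition implies the growth assumption. For fully observed states and nondegenerate noise, the condition in (b) holds once one bracket leaves the span of the control fields on an interior arc. In the setting of (c), we obtain a formula for $\kappa^*$ (Theorem~\ref{thm:inverse}).
\end{enumerate}

The following heuristic explains the scale. Add to $u^*$ a rotation of fixed amplitude and frequency $\omega$. The integrated control changes by order $1/\omega$, so the rotation costs about $\omega^{-2}+\alpha_N$. It also moves the states along $[f_i,f_j]$ by order $1/\omega$. The true objective has slope zero in this direction; this is the Goh condition. The sample average has a slope of order $N^{-1/2}$. For $\omega\approx\sqrt N$, the resulting gain is of order $1/N$, and it competes with $\alpha_N$.

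\subsection{Related work}

Consistency of ensemble approximations is studied in \cite{PRG,Sca}, and convergence rates are derived in \cite{MM}. Two recent papers are closest to ours. Javeed and Milz \cite{JM} prove a limit theorem for SAA optimal values without regularization. Its basis is the Lipschitz dependence of the state on the integrated control. Contribution (a) extends that idea to adjoint states and gradients. Aronna, Machado, and Sierra \cite{AMS} derive limit distributions of SAA controls for a fixed $\alpha>0$, under second-order conditions in $L^2$ that rely on the Tikhonov term. Our main results concern controls when that term vanishes. For finite dimensional stochastic programs, see \cite{SDR}.

The transformation and the necessary condition that we use are due to Goh \cite{Goh}; see also \cite{AS}. Quadratic conditions in the integrated control are developed in \cite{ABDL,Dmi}. Dmitruk \cite{Dmi} showed that, for several bounded controls, certain cubic terms have the same order as the second variation. These terms appear in our limit problem, and \eqref{eq:loopcoercive} is a form of his Legendre-type condition. That fast oscillations generate brackets is classical \cite{KJ,LS}, and carrying the area as a separate variable is the viewpoint of rough path theory \cite{Lyo}. Minimizing sequences of deterministic singular problems are studied in \cite{GS}. Our averaging argument follows the usual pattern of $\Gamma$-convergence \cite{Bra}.

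The sufficiency of $N\alpha_N\to\infty$ parallels the classical rule that the squared noise level be small compared with $\alpha$ \cite{EKN}. The new findings are its necessity, even for smooth or scalar noise, and the limit laws at and below the critical scale. The effect is absent from the two examples in \cite{MM}, whose control fields commute.

\subsection{Manuscript overview}

Sections~\ref{sec:notation} and \ref{sec:assumptions} contain notation and assumptions. Section~\ref{sec:rates} proves the regularization-free rates, and section~\ref{sec:expansion} expands the objective to second order. The main results are in sections~\ref{sec:threshold} and \ref{sec:limit}. Section~\ref{sec:examples} treats a solvable example and inverse problems. Appendix~\ref{sec:averaging} contains the averaging argument.

\section{Notation}\label{sec:notation}

We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ and $(\cdot,\cdot)$ for Hilbert space norms and inner products. For controls, these refer to $L^2$. The closed ball of radius $\rho$ about $0\in\R^m$ is $\mathbb{B}_\rho$. Weak convergence is denoted by $\rightharpoonup$, convergence in distribution by $\Rightarrow$, and the average over $\xi^1,\dots,\xi^N$ by $\EN$. The constants $c,C>0$ may change between lines. They do not depend on $N$, $\xi$, or regularization parameters.

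The Lie bracket is $[X,Y]\coloneqq DY\,X-DX\,Y$, with derivatives taken in $x$. For $y\in\R^m$, we put $X_y\coloneqq\sum_{i=1}^m y_if_i$. Let $\mathbb{A}$ be the Euclidean space of arrays $(b_{ij})_{1\le i<j\le m}$, and let
\[
(y\wedge v)_{ij}\coloneqq\tfrac12(y_iv_j-y_jv_i),\qquad\text{so that}\quad|y\wedge v|\le\tfrac12|y||v|.
\]
Let $\nu$ be the sum of Lebesgue measure on $[0,1]$ and the unit mass at $1$. We define
\[
\cH_1\coloneqq L^2(\nu;\R^m),\qquad\cH_2\coloneqq L^2(0,1;\mathbb{A}),\qquad\cH\coloneqq\cH_1\times\cH_2,
\]
and write elements of $\cH$ as $w=(y,a)$. For a bounded function $v$, let
\[
y[v](t)\coloneqq\int_0^tv(s)\dd s,\qquad w[v]\coloneqq(y[v],\,y[v]\wedge v),\qquad\|v\|_*\coloneqq\|y[v]\|_{\cH_1}.
\]
For $\sigma\in W^{1,2}(0,1;\R^m)$, let $\|\sigma\|_\circ^2\coloneqq\|\dot\sigma\|^2+|\sigma(1)|^2$. Then $\|\sigma\|_\infty\le\sqrt2\|\sigma\|_\circ$, and integration by parts gives $|(\sigma,v)|\le\|\sigma\|_\circ\|v\|_*$.

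The mean of a periodic function is denoted by $\av{\cdot}$. A \emph{loop} is a Lipschitz function $\eta\colon\R\to\R^m$ that is periodic, with any period, and satisfies $\av\eta=0$. Its \emph{area rate} is $b(\eta)\coloneqq\av{\eta\wedge\dot\eta}$. A circle of radius $\varrho$ in the $(i,j)$-plane, traversed at speed $s$, has $b_{ij}=\pm\varrho s/2$, and its other components vanish.

\section{Assumptions on optimal control problem}\label{sec:assumptions}

\begin{assumption}\label{a:smooth}
The maps $x_0,f_0,\dots,f_m,F$ are measurable in $\xi$. The maps $f_0,\dots,f_m,F$ and their $x$-derivatives up to order four are bounded and Lipschitz continuous in $(t,x)$, uniformly in $\xi$.
\end{assumption}

If all states stay in a compact set, then bounds on a neighborhood of that set suffice, by a cutoff. No smoothness in $\xi$ is required.

Put $u_0\coloneqq1$. The adjoint state $p^u$ solves $\dot p=-\sum_{j=0}^mu_jDf_j^Tp$ with $p(1)=\nabla_xF$, along $x^u$. As in \cite{MM}, the gradient $\sigma=\nabla_uT(u,\xi)$ satisfies
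\begin{align}\label{eq:gradient}
\sigma_i=(p^u)^Tf_i,\qquad\dot\sigma_i=\sum_{j=0}^mu_j\,(p^u)^T[f_j,f_i].
\end{align}
Thus $\|\sigma\|_\circ\le C$, and $T(\cdot,\xi)$ is Lipschitz continuous on $\cU$ for $\|\cdot\|_*$. In particular it is weakly continuous, so \eqref{eq:ocp} and \eqref{eq:saa} have solutions.

\begin{assumption}\label{a:growth}
There are $u^*\in\cU$ and $\delta>0$ such that $g(u)\ge g(u^*)+(\delta/2)\|u-u^*\|_*^2$ for all $u\in\cU$.
\end{assumption}

Quadratic conditions for singular controls are formulated in this norm \cite{ABDL,Dmi}. We put $V(t)\coloneqq U-u^*(t)$ and call $v$ \emph{admissible} if $u^*+v\in\cU$. Admissible functions satisfy $\|w[v]\|\le C\|v\|_*\le C\|y[v]\|_\infty$. For them, $\|v\|_*\to0$ implies $\|y[v]\|_\infty\to0$ and $v\rightharpoonup0$.

The next assumption is used for the limit distributions, but not for Theorem~\ref{thm:threshold}.

\begin{assumption}\label{a:interior}
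The control $u^*$ is continuous on $[0,1]$ and takes values in the interior of $U$.
\end{assumption}

Let $f^*\coloneqq f_0+X_{u^*(t)}$, $x^*\coloneqq x^{u^*}$, and $p\coloneqq p^{u^*}$. Vector fields paired with $p$ are evaluated along $x^*$. We define $\ell(\xi)=(\ell_1(\xi),\ell_2(\xi))\in\cH$ by
\[
\ell_{1,i}(t)\coloneqq p^T[f_i,f^*]\quad(t<1),\qquad\ell_{1,i}(1)\coloneqq p(1)^Tf_i,\qquad\ell_{2,ij}(t)\coloneqq p^T[f_i,f_j].
\]
By \eqref{eq:gradient}, $\ell_1(\xi)$ encodes the gradient $\nabla_uT(u^*,\xi)$. The components of $\ell_2(\xi)$ are the Goh functions of the scenario $\xi$.

\begin{assumption}\label{a:brackets}
There are an open interval $I\subset(0,1)$ and $\rho>0$ with $\mathbb{B}_\rho\subset V(t)$ for a.e.\ $t\in I$. No continuous affine map $B\colon\cH_1\to L^2(I;\mathbb{A})$ satisfies $\ell_2(\xi)|_I=B\ell_1(\xi)$ almost surely.
\end{assumption}

\section{Regularization-free rates via state and adjoint stability}\label{sec:rates}

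We define $G_N\coloneqq\widehat g_N-g$ and $\Delta_N\coloneqq\sup_{u\in\cU}\|\nabla G_N(u)\|_\circ$. Then
\begin{align}\label{eq:lipschitz}
|G_N(u)-G_N(u')|\le\Delta_N\|u-u'\|_*\quad\text{for all }u,u'\in\cU.
\end{align}

\begin{theorem}\label{thm:rates}
If Assumption~\ref{a:smooth} holds, then $\E[\Delta_N^4]\le C/N^2$. If $\psi$ is proper, convex, and lower semicontinuous with domain in $\cU$, then
\[
\E\big[|\min(\widehat g_N+\psi)-\min(g+\psi)|\big]\le C/\sqrt N,
\]
and each critical point $u$ of $\widehat g_N+\psi$ satisfies $\operatorname{dist}(0,\nabla g(u)+\partial\psi(u))\le\sqrt2\,\Delta_N$. The constant $C$ does not depend on $\psi$.
\end{theorem}

This distance dominates the criticality measure in \cite{MM}. The proof uses only bounds and Lipschitz constants of the data and their first derivatives on a convex set containing the states. It therefore also applies under the assumptions of \cite{MM}, provided, for the optimal values, that the integrand has finite variance.

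\begin{proof}
Let $d(u,u')\coloneqq\|y[u-u']\|_\infty$. States and adjoint states are uniformly Lipschitz continuous in time, and the adjoint states are uniformly bounded. We have
\[
x^u(t)-x^{u'}(t)=\int_0^t\sum_{j=0}^mu_j\big(f_j(x^u)-f_j(x^{u'})\big)\dd s+\int_0^t\sum_{j=1}^m(u_j-u_j')f_j(x^{u'})\dd s .
\]
After integration by parts, the last term is bounded by $Cd(u,u')$. Gronwall's inequality then bounds $x^u-x^{u'}$. The same argument applies to the adjoint equation, backward in time, because $Df_j(x^{u'})^Tp^{u'}$ is Lipschitz continuous in time. Hence
\begin{align}\label{eq:stability}
\|x^u-x^{u'}\|_\infty+\|p^u-p^{u'}\|_\infty\le Cd(u,u').
\end{align}

Fix $t$, and let $\phi(u,\xi)$ be one of the functions $(p^u)^Tf_i$ and $(p^u)^T[f_j,f_i]$ at time $t$. It is bounded, and Lipschitz continuous for $d$. By Hoeffding's inequality, $u\mapsto\sqrt N(\EN-\E)\phi(u,\cdot)$ has sub-Gaussian increments for $Cd$. The functions $y[u]$ are uniformly Lipschitz continuous, so the $\varepsilon$-entropy of $(\cU,d)$ is at most $C/\varepsilon$ \cite[Thm.\ 2.7.1]{VW}. Dudley's bound \cite[Cor.\ 2.2.5]{VW} gives
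\[
\E\Big[\sup_{u\in\cU}|(\EN-\E)\phi(u,\cdot)|^4\Big]\le C/N^2,
\]
uniformly in $t$. The factors $u_j(t)$ in \eqref{eq:gradient} are bounded and do not depend on $\xi$. Integrating over $t$ and using Jensen's inequality, we obtain the bound on $\Delta_N$.

For a fixed $\bar u\in\cU$, the optimal values differ by at most $\sup|G_N|\le|G_N(\bar u)|+C\Delta_N$. At a critical point, $-\nabla G_N(u)\in\nabla g(u)+\partial\psi(u)$. This proves the other two assertions.
\end{proof}

\section{Second-order expansion via the Goh transformation}\label{sec:expansion}

We need an expansion that is valid when $\|v\|_*$ is small but $v$ is not. For $y,v\in\R^m$, let
\[
\cL(t,y,v,\xi)\coloneqq\tfrac12p^T[X_y,[X_y,f^*]]+\tfrac13p^T[X_y,[X_y,X_v]].
\]

\begin{proposition}\label{prop:expansion}
Let Assumption~\ref{a:smooth} hold. There are self-adjoint integral operators $K(\xi)$ on $\cH$, with uniformly bounded kernels, such that for admissible $v$, with $y=y[v]$ and $w=w[v]$,
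\[
T(u^*+v,\xi)-T(u^*,\xi)=(\ell(\xi),w)+\tfrac12(K(\xi)w,w)+\int_0^1\cL(t,y,v,\xi)\dd t+O(\|y\|_\infty\|v\|_*^2),
\]
uniformly in $v$ and $\xi$.
\end{proposition}

\begin{proof}
Let $\Psi(y,\cdot)$ be the time-one flow of $X_y$, and define $\zeta$ by $x^{u^*+v}(t)=\Psi(y(t),\zeta(t))$. Let $P_sX$ be the pullback of a vector field $X$ under $\Psi(sy,\cdot)$. Then $\partial_sP_sX=P_s[X_y,X]$. Variation of constants gives $(D_\zeta\Psi)^{-1}D_y\Psi\,v=\int_0^1P_sX_v\dd s$. Hence
\[
\dot\zeta=\Big(P_1f^*+P_1X_v-\int_0^1P_sX_v\dd s\Big)(\zeta).
\]
We expand in $s$ and use $\frac12[X_y,X_v]=\sum_{i<j}a_{ij}[f_i,f_j]$ for $a=y\wedge v$. This yields
\begin{align}\label{eq:zeta}
\dot\zeta=\Big(f^*+[X_y,f^*]+\sum_{i<j}a_{ij}[f_i,f_j]\Big)(\zeta)+q(t),\qquad\zeta(0)=x_0,
\end{align}
where $q=\big(\frac12[X_y,[X_y,f^*]]+\frac13[X_y,[X_y,X_v]]\big)(\zeta)+O(|y|^3)$. Gronwall's inequality gives
\begin{align}\label{eq:zetabound}
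|\zeta(t)-x^*(t)|\le C\int_0^t|y|\dd s.
\end{align}
Consequently, $\|q\|_{L^1}\le C\|v\|_*^2$ and $p^Tq=\cL(t,y,v,\xi)+O(\|y\|_\infty|y|^2)$.

Now regard $w=(y,a)$ and $q$ as independent inputs of the control-affine system \eqref{eq:zeta}, and put $\Theta(w,q)\coloneqq F(\Psi(y(1),\zeta(1)),\xi)$. Equip the inputs with $L^1$-norms, using the measure $\nu$ for $y$. The variational equations and Gronwall's inequality show that the first three derivatives of $\Theta$ are bounded on bounded sets, uniformly in $\xi$. By the adjoint formula, the first derivative at zero is $(w,q)\mapsto(\ell(\xi),w)+\int_0^1p^Tq\dd t$. Let $K(\xi)$ represent the second derivative in $w$ at zero. As a bounded bilinear form on $L^1$, it has a bounded kernel. Taylor's formula gives
\[
\Theta(w,q)-\Theta(0,0)=(\ell(\xi),w)+\tfrac12(K(\xi)w,w)+\int_0^1p^Tq\dd t
+O\big(\|w\|^3+\|w\|\|q\|_{L^1}+\|q\|_{L^1}^2\big),
\]
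and the assertion follows.
\end{proof}

We write $K$ and $\cL(t,y,v)$ for the expectations of $K(\xi)$ and $\cL(t,y,v,\xi)$. We define a symmetric matrix $R(t)$, a matrix $S(t)$, and a bounded self-adjoint operator $Q$ on $\cH$ by
\begin{gather*}
y^TR(t)y\coloneqq\E\big[p^T[X_y,[X_y,f^*]]\big],\qquad
y^TS(t)b\coloneqq\sum_{i<j}b_{ij}\,\E\big[p^T[X_y,[f_i,f_j]]\big],\\
(Qw,w)\coloneqq(Kw,w)+\int_0^1\big(y^TRy+2y^TSa\big)\dd t.
\end{gather*}
For $\kappa\ge0$, the \emph{cost} of a loop $\eta$ at time $t$ is
\[
c_\kappa(t,\eta)\coloneqq\av{\cL(t,\eta,\dot\eta)}+\tfrac\kappa2\av{|\dot\eta|^2}.
\]
We have $\av\eta=\av{\dot\eta}=0$, and the matrix $\av{\eta_i\dot\eta_j}$ is skew-symmetric with entries $b(\eta)_{ij}$ for $i<j$. Together with the Jacobi identity, this gives, for each $y\in\R^m$,
\begin{align}\label{eq:shift}
\av{\cL(t,y+\eta,\dot\eta)}=\tfrac12y^TR(t)y+y^TS(t)b(\eta)+c_0(t,\eta).
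\end{align}

The next lemma provides oscillating test controls.

\begin{lemma}\label{lem:test}
Let Assumptions~\ref{a:smooth} and \ref{a:growth} hold.
\begin{enumerate}[nosep]
\item Let $y$ be Lipschitz continuous with $y(0)=0$, let $I_1,\dots,I_k\subset(0,1)$ be disjoint open intervals, and let $\eta^1,\dots,\eta^k$ be loops. Suppose that, for some $\rho>0$ and $\theta\in(0,1)$, we have $\mathbb{B}_\rho\subset V(t)$ a.e.\ on $\{\dot y\ne0\}\cup\bigcup_iI_i$, and $\dot\eta^i$ takes values in $\theta V(t)$ for a.e.\ $t\in I_i$. Put $w\coloneqq(y,\sum_ib(\eta^i)1_{I_i})$. For small $\varepsilon>0$, there are admissible $v_\varepsilon$ such that, as $\varepsilon\to0$,
\begin{gather*}
w[v_\varepsilon]/\varepsilon\rightharpoonup w,\qquad
\|v_\varepsilon\|^2\to\sum_i|I_i|\av{|\dot\eta^i|^2},\qquad
\|v_\varepsilon\|_*^2/\varepsilon^2\to\|y\|_{\cH_1}^2+\sum_i|I_i|\av{|\eta^i|^2},\\
\varepsilon^{-2}\big[g(u^*+v_\varepsilon)-g(u^*)-(\E\ell,w[v_\varepsilon])\big]\to\tfrac12(Qw,w)+\sum_i\int_{I_i}c_0(t,\eta^i)\dd t.
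\end{gather*}
Outside $\bigcup_iI_i$, we have $y[v_\varepsilon]=\varepsilon y$.
\item If $\mathbb{B}_\rho\subset V(t)$ a.e.\ on an open interval $I$, then $\E\ell$ vanishes a.e.\ on $I$. Under Assumption~\ref{a:interior}, $\E\ell=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\chi_i(t)\coloneqq\min\{1,\varepsilon^{-1/2}\operatorname{dist}(t,\R\setminus I_i)\}$, and let $v_\varepsilon$ be the derivative of $\varepsilon y(t)+\varepsilon\sum_i\chi_i(t)\eta^i(t/\varepsilon)$. Then $v_\varepsilon=\sum_i\chi_i\dot\eta^i(t/\varepsilon)+O(\sqrt\varepsilon)$. Admissibility follows from $\theta V(t)+\mathbb{B}_{(1-\theta)\rho}\subset V(t)$. For integrable $\phi$ and bounded periodic $\gamma$, we have $\int\phi(t)\gamma(t/\varepsilon)\dd t\to\av\gamma\int\phi\dd t$. This gives the first three limits. Combined with Proposition~\ref{prop:expansion}, \eqref{eq:shift}, and the compactness of $K$, it gives the fourth.

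(b) Optimality of $u^*$ implies $(\E\ell,w)\ge0$ for each $w$ in (a). We apply this to $\pm y$ supported in $I$, without loops. We then apply it to $y=0$ and slow circles of both orientations on subintervals of $I$. Under Assumption~\ref{a:interior}, all Lipschitz functions $y$ with $y(0)=0$ are allowed, and they are dense in $\cH_1$.
\end{proof}

\section{Consistency threshold for controls}\label{sec:threshold}

Our first main result determines when the SAA controls converge.

\begin{theorem}\label{thm:threshold}
Let Assumptions~\ref{a:smooth} and \ref{a:growth} hold, and let $\alpha_N\to0$.
\begin{enumerate}[nosep]
\item If $N\alpha_N\to\infty$, then $\E[\|u_N-u^*\|^2]\to0$.
\item If Assumption~\ref{a:brackets} holds and $\|u_N-u^*\|\to0$ in probability, then $N\alpha_N\to\infty$.
\end{enumerate}
\end{theorem}

We first collect tools that are also used in the next section. Put $v_N\coloneqq u_N-u^*$. From $\widehat J_N(u_N)\le\widehat J_N(u^*)$ and \eqref{eq:lipschitz}, we obtain
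\begin{align}\label{eq:basic}
g(u_N)-g(u^*)+\tfrac{\alpha_N}2\|v_N\|^2\le\Delta_N\|v_N\|_*-\alpha_N(u^*,v_N).
\end{align}
With Assumption~\ref{a:growth}, this implies
\begin{align}\label{eq:localization}
\tfrac\delta2\|v_N\|_*^2\le g(u_N)-g(u^*)\le C(\Delta_N^2+\alpha_N).
\end{align}

Let $Z^N\coloneqq\sqrt N(\EN-\E)\ell$. By the central limit theorem in $\cH$, $Z^N\Rightarrow Z=(Z_1,Z_2)$, where $Z$ is centered Gaussian with the covariance of $\ell(\xi)$. Proposition~\ref{prop:expansion} gives, for all admissible $v$,
\begin{align}\label{eq:noise}
\big|G_N(u^*+v)-G_N(u^*)-N^{-1/2}(Z^N,w[v])\big|\le\big(\tau_N+C\|y[v]\|_\infty\big)\|v\|_*^2,
\end{align}
where $\tau_N\to0$ almost surely. Here we applied the law of large numbers to $K(\xi)$ in the Hilbert--Schmidt norm, and to the functions $p^T[f_i,[f_j,f_k]]$ in $C[0,1]$.

The sequence $(Z^N,\sqrt N\Delta_N,\tau_N)$ is tight, so each subsequence has a further subsequence that converges in distribution. Along it, Skorokhod's theorem and disintegration allow us to realize the tuples $(\xi^1,\dots,\xi^N,u_N)$ on one probability space, without changing the law of any of them, such that almost surely
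\[
Z^N\to Z,\qquad\sup_N\sqrt N\Delta_N<\infty,\qquad\tau_N\to0 .
\]
We call such a realization a \emph{coupling}.

Let $\cJ_N(v)\coloneqq N[\widehat J_N(u^*+v)-\widehat J_N(u^*)]$, and suppose that $N\alpha_N\to\kappa<\infty$. In a coupling, each sequence of admissible functions with $\sqrt N\|v\|_*$ bounded satisfies
\begin{align}\label{eq:rescaled}
\cJ_N(v)=N[g(u^*+v)-g(u^*)]+\tfrac\kappa2\|v\|^2+(Z,\sqrt Nw[v])+o(1).
\end{align}
This follows from \eqref{eq:noise} and $(u^*,v)\to0$. By \eqref{eq:localization}, it applies to $v_N$. We write $w_N=(y_N,a_N)\coloneqq\sqrt Nw[v_N]$ and note that
\begin{align}\label{eq:areabound}
\|a_N\|_{L^1}\le\tfrac12\|y_N\|\,\|v_N\|.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) By \eqref{eq:basic} and Assumption~\ref{a:growth},
\[
\|v_N\|^2\le\Delta_N^2/(\delta\alpha_N)+2|(u^*,v_N)|.
\]
The first term has mean at most $C/(N\alpha_N)$. The second is bounded, and it tends to zero in probability by \eqref{eq:localization}.

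(b) Suppose that $N\alpha_N\to\kappa<\infty$ along a subsequence. We pass to a coupling in which also $\|v_N\|\to0$ almost surely. Then $a_N\rightharpoonup0$ by \eqref{eq:areabound}. Hence \eqref{eq:rescaled} and Assumption~\ref{a:growth} give
\[
\liminf\cJ_N(v_N)\ge\liminf\big[\tfrac\delta2\|y_N\|^2+(Z_1,y_N)\big]\ge-\|Z_1\|^2/(2\delta).
\]

Let $a$ be a step function supported in $I$ with only one nonzero component $a_{ij}$. We apply Lemma~\ref{lem:test}(a) with $\varepsilon=N^{-1/2}$ and $y=0$. On each step we use a circle of speed $\rho/2$ and radius $4|a|/\rho$, oriented so that its area rate is $a$. By Lemma~\ref{lem:test}(b), $(\E\ell,w[v_\varepsilon])=0$. Therefore
\[
\limsup\cJ_N(v_N)\le\lim\cJ_N(v_\varepsilon)\le(Z_2,a)+C(\|a\|^2+\kappa).
\]
Minimizing over $a$ and over the pair $(i,j)$, we conclude that almost surely
\[
\|Z_2\|_{L^2(I)}^2\le C(\|Z_1\|^2+\kappa).
\]
This inequality extends to the support of $Z$, which is a closed linear subspace of $\cH$. By scaling, $\|z_2\|_{L^2(I)}\le C\|z_1\|$ for all $(z_1,z_2)$ in the support. Thus $z_2|_I=Bz_1$ there, for a bounded linear operator $B$. Since $\ell(\xi)-\E\ell$ has the same covariance as $Z$, it lies in this subspace almost surely. This contradicts Assumption~\ref{a:brackets}.
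\end{proof}

\section{Limit distributions via averaging}\label{sec:limit}

In this section, Assumptions~\ref{a:smooth}--\ref{a:interior} are in force. A loop is \emph{feasible at $t$} if its velocity takes values in $V(t)$. The least cost of producing the area rate $b\in\mathbb{A}$ is
\[
\Lambda_\kappa(t,b)\coloneqq\inf\Big\{\sum_i\lambda_ic_\kappa(t,\eta^i)\ \colon\ \sum_i\lambda_ib(\eta^i)=b\Big\},
\]
where the infimum runs over finite convex combinations of loops feasible at $t$. We define
\[
\cF_\kappa(w)\coloneqq\tfrac12(Qw,w)+\int_0^1\Lambda_\kappa(t,a(t))\dd t .
\]
The rescaled SAA problems will be shown to converge to
\begin{align}\label{eq:limitproblem}
\min_{w\in\cH}\ \cF_\kappa(w)+(Z,w).
\end{align}

Let $Q_{ij}\colon\cH_j\to\cH_i$ be the blocks of $Q$. By Proposition~\ref{prop:averaging} below, $Q_{11}\succeq\delta$. We define
\begin{gather*}
\cE\coloneqq\tfrac12(Z_1,Q_{11}^{-1}Z_1),\qquad W\coloneqq Z_2-Q_{21}Q_{11}^{-1}Z_1,\\
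\mu(\kappa)\coloneqq\inf_{w=(y,a)}\big\{\cF_\kappa(w)+(W,a)\big\},\qquad\kappa^*\coloneqq\inf\{\kappa\ge0\colon\mu(\kappa)=0\}.
\end{gather*}
Shifting $y$ by $-Q_{11}^{-1}Z_1$ shows that \eqref{eq:limitproblem} has the value $\mu(\kappa)-\cE$. The Gaussian process $W$ is the violation of the Goh condition that remains at the solution of the linearized problem. We call $W$ \emph{nontrivial} if it is not almost surely zero. Assumption~\ref{a:brackets} implies this, since otherwise $\ell_2=Q_{21}Q_{11}^{-1}\ell_1$ almost surely.

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{a:smooth}--\ref{a:interior} hold, and let $N\alpha_N\to\kappa\in[0,\infty]$.
\begin{enumerate}
\item Almost surely, $\mu$ is concave and nondecreasing, and $c\|W\|_\infty^2\le\kappa^*\le C\|W\|_\infty^2<\infty$. If $W$ is nontrivial, then $\kappa^*>0$ almost surely, and $\mathrm e^{-Ck}\le P(\kappa^*>k)\le\mathrm e^{-ck}$ for large $k$.

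\item If $0<\kappa<\infty$, then $\mu$ is almost surely differentiable at $\kappa$, and
\[
\big(\|u_N-u^*\|^2,\ N[g(u_N)-g(u^*)]\big)\Rightarrow\big(2\mu'(\kappa),\ \cE-\mu(\kappa)+\kappa\mu'(\kappa)\big).
\]
On $\{\kappa\ge\kappa^*\}$, the limit equals $(0,\cE)$. On $\{\kappa<\kappa^*\}$, both components are strictly larger.

\item If $\kappa=0$, then $N[g(u_N)-g(u^*)]\Rightarrow\cE-\mu(0)$. If, in addition, $W$ is nontrivial, then $\mu(0)<0$ almost surely, and
\[
\lim_{r\downarrow0}\ \limsup_{N\to\infty}P(\|u_N-u^*\|\le r)=0.
\]

\item If $\kappa=\infty$, $\sqrt N\alpha_N\to0$, and $u^*\in W^{1,2}$, then $\sqrt N\,y[u_N-u^*]\Rightarrow-Q_{11}^{-1}Z_1$ in $\cH_1$, and $N[g(u_N)-g(u^*)]\Rightarrow\cE$.

\item If $\kappa<\infty$, then \eqref{eq:limitproblem} almost surely has solutions. If $\phi\in\cH$ and $(\phi,\cdot)$ almost surely takes a single value on them, then $\sqrt N(\phi,w[u_N-u^*])$ converges in distribution to that value.
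\end{enumerate}
In \textup{(b)--(d)}, the mean of $N[g(u_N)-g(u^*)]$ converges to the mean of its limit.
\end{theorem}

For nontrivial $W$, the event $\{\kappa<\kappa^*\}$ has positive probability for each finite $\kappa$. Hence the asymptotic mean excess cost in (b) and (c) is strictly larger than $\E[\cE]$, its value in (d).

The proof rests on the following deterministic result, which is established in Appendix~\ref{sec:averaging}.

\begin{proposition}\label{prop:averaging}
Let Assumptions~\ref{a:smooth}--\ref{a:interior} hold, let $\kappa\in[0,\infty)$, and let $\varepsilon\to0$ along a sequence. Put $\Gamma_\varepsilon(v)\coloneqq\varepsilon^{-2}[g(u^*+v)-g(u^*)]$.
\begin{enumerate}
\item If $v_\varepsilon$ are admissible and $w[v_\varepsilon]/\varepsilon\rightharpoonup w=(y,a)$, then $\liminf\big[\Gamma_\varepsilon(v_\varepsilon)+\frac\kappa2\|v_\varepsilon\|^2\big]\ge\cF_\kappa(w)$. If $a=0$, then also
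\[
\liminf\big[\Gamma_\varepsilon(v_\varepsilon)-\tfrac\delta4\|y[v_\varepsilon]/\varepsilon-y\|_{\cH_1}^2\big]\ge\tfrac12(Q_{11}y,y).
\]
\item For each $w\in\cH$, there are admissible $v_\varepsilon$ with $w[v_\varepsilon]/\varepsilon\rightharpoonup w$ and $\Gamma_\varepsilon(v_\varepsilon)+\frac\kappa2\|v_\varepsilon\|^2\to\cF_\kappa(w)$.
\item We have $R(t)\succeq\delta$ and $Q_{11}\succeq\delta$. The function $\Lambda_\kappa$ is continuous, and convex in $b$. For $\lambda>0$,
\begin{gather*}
0\le\Lambda_\kappa(t,b)\le C(|b|^2+\sqrt\kappa|b|),\qquad
\cF_\kappa(w)\ge c(\|w\|^2+\sqrt\kappa\|a\|_{L^1}),\\
\cF_{\lambda^2\kappa}(\lambda w)=\lambda^2\cF_\kappa(w).
\end{gather*}
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Step 1: the threshold.}
As an infimum of nondecreasing affine functions, $\Lambda_\kappa$ is concave and nondecreasing in $\kappa$. Hence so is $\mu$. Taking $w=0$ gives $\mu\le0$. By Proposition~\ref{prop:averaging}(c), $\mu$ is finite, and $\mu(\kappa)=0$ if $\|W\|_\infty\le c\sqrt\kappa$. Suppose that $|W|>C\sqrt\kappa$ on a set of positive measure. Take $y=0$, let $a=-sW/|W|$ on that set, and let $a=0$ elsewhere. For small $s>0$, this gives $\mu(\kappa)<0$. We have shown the bounds on $\kappa^*$.

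The functions $p^T[f_i,f_j]$, $0\le i,j\le m$, are bounded in $W^{1,2}$, uniformly in $\xi$. Hence $Z$ is the image of a Hilbert space-valued Gaussian element under a linear map that is bounded into $L^\infty$. The operator $K$ maps $\cH$ boundedly into $L^\infty$, and $R\succeq\delta$. Solving the equation $Q_{11}y=z$ for the term $Ry$ shows that $Q_{11}^{-1}$ is bounded for the $L^\infty$-norms. So is $Q_{21}$. By Fernique's theorem, $\|W\|_\infty$ has a Gaussian upper tail. If $W$ is nontrivial, then $\|W\|_\infty$ dominates the modulus of a nondegenerate normal variable $(W,\phi)$. This proves (a).

\emph{Step 2: differentiability.}
Let $\Phi(z)\coloneqq\inf_w\{\cF_\kappa(w)+(z,w)\}$. By homogeneity,
\begin{align}\label{eq:ray}
\Phi(\lambda Z)=\lambda^2\big(\mu(\kappa/\lambda^2)-\cE\big)\quad\text{for }\lambda>0.
\end{align}
The function $\Phi$ is concave and bounded on bounded sets, so it is locally Lipschitz continuous. A locally Lipschitz function on a separable Banach space is Gateaux differentiable almost everywhere for each nondegenerate Gaussian measure \cite{Phe}. We apply this on the support of $Z$, and use the direction $Z$. Thus \eqref{eq:ray} is almost surely differentiable at $\lambda=1$. For $\kappa>0$, this means that $\mu'(\kappa)$ exists.

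\emph{Step 3: finite $\kappa$.}
The laws of the claimed limits do not depend on the subsequence, so it suffices to prove almost sure convergence in each coupling. By \eqref{eq:rescaled} and Proposition~\ref{prop:averaging}(b), $\limsup\cJ_N(v_N)\le\Phi(Z)$. The sequence $w_N$ is bounded. By \eqref{eq:rescaled} and Proposition~\ref{prop:averaging}(a), each weak cluster point $\bar w$ solves \eqref{eq:limitproblem}, and
\begin{align}\label{eq:values}
\cJ_N(v_N)\to\mu(\kappa)-\cE .
\end{align}
This proves (e).

In the same coupling, \eqref{eq:values} also applies to the regularization parameter $k/N$, for each $k\ge0$. We use $u_N$ as a competitor in that problem. Since $\|u_N\|^2-\|u^*\|^2=\|v_N\|^2+o(1)$, we obtain
\begin{align}\label{eq:supergradient}
\mu(k)\le\mu(\kappa)+\tfrac12(k-\kappa)\|v_N\|^2+o(1).
\end{align}
For $\kappa>0$, each cluster point of $\|v_N\|^2/2$ is therefore a supergradient of $\mu$ at $\kappa$. Hence $\|v_N\|^2\to2\mu'(\kappa)$.

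Likewise, $(Z,\bar w)$ is a supergradient of \eqref{eq:ray} at $\lambda=1$. Thus
\[
(Z,w_N)\to2(\mu(\kappa)-\cE)-2\kappa\mu'(\kappa),
\]
where the last term is absent for $\kappa=0$. Inserting these limits and \eqref{eq:values} into \eqref{eq:rescaled} gives the limits of the excess cost in (b) and (c). The concave function $\mu$ vanishes beyond $\kappa^*$. Before $\kappa^*$ it is negative, and hence has positive slope. This completes (b).

Let $\kappa=0$, and let $W$ be nontrivial. Then $\mu(0)<0$ almost surely, and \eqref{eq:supergradient} gives
\[
\liminf\|v_N\|^2\ge2\sup_{k>0}\frac{\mu(k)-\mu(0)}{k}>0 .
\]
Fatou's lemma completes (c).

\emph{Step 4: infinite $\kappa$.}
Since $|(u^*,v)|\le\|u^*\|_\circ\|v\|_*$, inequality \eqref{eq:basic} gives
\begin{align}\label{eq:localization2}
\|v_N\|_*^2+g(u_N)-g(u^*)+\alpha_N\|v_N\|^2\le C(\Delta_N+\alpha_N)^2.
\end{align}
In a coupling, $w_N$ is therefore bounded and $\|v_N\|\to0$. By \eqref{eq:areabound}, $a_N\rightharpoonup0$. We test with $v=\dot y/\sqrt N$, where $y$ is Lipschitz continuous and $y(0)=0$. The Tikhonov term contributes $o(1)$, so $\cJ_N(v)\to\frac12(Q_{11}y,y)+(Z_1,y)$. By density, $\limsup\cJ_N(v_N)\le-\cE$. On the other hand, \eqref{eq:noise} gives
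\[
\cJ_N(v_N)\ge N[g(u_N)-g(u^*)]+(Z_1,y_N)+o(1).
\]
Along a subsequence with $y_N\rightharpoonup y$, Proposition~\ref{prop:averaging}(a) yields
\[
-\cE\ge\tfrac12(Q_{11}y,y)+(Z_1,y)+\tfrac\delta4\limsup\|y_N-y\|^2 .
\]
Hence $y=-Q_{11}^{-1}Z_1$, and the convergence is strong. The same inequalities show that $N[g(u_N)-g(u^*)]\to\cE$. This proves (d).

Finally, Theorem~\ref{thm:rates}, \eqref{eq:localization}, and \eqref{eq:localization2} show that the rescaled excess costs have bounded second moments. Hence their means converge.
\end{proof}

\begin{remark}
The failure of convergence takes the form of fast oscillation. Comparing an admissible $v$ with its moving average over windows of length $4\|y[v]\|/\|v\|$ gives $\|v\|^3\le C\|v\|_*(1+\operatorname{TV}(v))$, where $\operatorname{TV}$ is the total variation. For finite $\kappa$, \eqref{eq:localization} thus shows that $\operatorname{TV}(v_N)$ is at least of order $\sqrt N$ whenever $\|v_N\|$ stays away from zero.
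\end{remark}

Without brackets, there is no threshold. The next result covers, in particular, scalar controls.

\begin{proposition}\label{prop:commuting}
Let Assumptions~\ref{a:smooth}--\ref{a:interior} hold, and let $[f_i,f_j]=0$ for $1\le i,j\le m$. Then $\E[\|u_N-u^*\|^2]\to0$ for every sequence $\alpha_N\to0$, including $\alpha_N=0$.
\end{proposition}

\begin{proof}
All limits in $N$ are in probability. By \eqref{eq:localization}, $\|y[v_N]\|_\infty\to0$. Let $\sigma\coloneqq\nabla\widehat g_N(u_N)$. By \eqref{eq:gradient}, $\dot\sigma_i=\EN[(p^{u_N})^T[f_0,f_i]]$ is Lipschitz continuous, and
\[
\ddot\sigma_i=\EN\Big[(p^{u_N})^T\big(\partial_t[f_0,f_i]+[f^*+X_{v_N},[f_0,f_i]]\big)\Big]
\]
along $x^{u_N}$. The vector fields here are uniformly Lipschitz continuous in $x$. By \eqref{eq:stability} and the law of large numbers in $L^2$, we may replace $(x^{u_N},p^{u_N},\EN)$ by $(x^*,p,\E)$, up to errors that vanish in $L^2$. Since $\nabla g(u^*)=0$, this gives $\dot\sigma\to0$ and $\ddot\sigma+Rv_N\to0$ in $L^2$.

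The value $u_N(t)$ minimizes $\sigma(t)^Tu+\alpha_N|u|^2/2$ over $U$. Hence $(\sigma(t)-\sigma(s))^T(u_N(t)-u_N(s))\le0$ for all $s,t$ outside a null set. Let $0\le\chi\in C_c^1(0,1)$. Summing difference quotients by parts and passing to the limit, we obtain
\[
\int_0^1\chi\,u_N^T\ddot\sigma\dd t\ge-\int_0^1\dot\chi\,u_N^T\dot\sigma\dd t .
\]
Since $v_N\rightharpoonup0$, it follows that $\int_0^1\chi\,v_N^TRv_N\dd t\le o(1)$. As $R\succeq\delta$, the $v_N$ are uniformly bounded, and $\chi$ is arbitrary, the assertion follows.
\end{proof}

\section{Illustrations}\label{sec:examples}

\subsection{Nonholonomic integrator}

Let $U$ be the unit disk in $\R^2$, and let $\xi$ be a bounded real random variable with mean zero and variance one. We consider
\begin{gather*}
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=\tfrac12(x_1u_2-x_2u_1),\qquad x(0)=0,\\
T(u,\xi)=\tfrac12\int(x_1^2+x_2^2)\dd\nu+\tfrac12(x_3(1)-\xi)^2 .
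\end{gather*}
One additional state brings this into the form \eqref{eq:ocp}. All four assumptions hold with $u^*=0$, $\ell_1=0$, and $\ell_2\equiv-\xi$. We have $\cL=|y|^2/2$, $(Qw,w)=\|y\|_{\cH_1}^2+(\int a\dd t)^2$, and $W\equiv-\gamma$ with $\gamma$ standard normal.

A loop with $\av{|\dot\eta|^2}=s$ satisfies $4b(\eta)^2\le s\av{|\eta|^2}$, with equality for circles. Therefore
\[
\Lambda_\kappa(b)=\inf_{0<s\le1}\Big\{\frac{2b^2}s+\frac{\kappa s}2\Big\},\qquad
\mu(\kappa)=\min_{0\le s\le1}\Big\{\frac{\kappa s}2-\frac{\gamma^2s}{2(s+4)}\Big\},\qquad\kappa^*=\frac{\gamma^2}4 .
\]
For $N\alpha_N\to\kappa\in(0,\infty)$, Theorem~\ref{thm:limit} gives
\[
\|u_N\|^2\Rightarrow s^*\coloneqq\min\Big\{1,\Big(\frac{2|\gamma|}{\sqrt\kappa}-4\Big)_+\Big\},\qquad
\sqrt N\,x_3^{u_N}(1)\Rightarrow\frac{\gamma s^*}{s^*+4}.
\]
The second limit is not Gaussian, since it is nonconstant and has an atom at zero. Linearization detects none of this: $u^*$ is a critical point of every SAA problem.

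\subsection{Input recovery from noisy trajectories}

Let $\xi=(\vartheta,e)$ with independent components. The system \eqref{eq:ode} depends only on $\vartheta$, satisfies Assumption~\ref{a:smooth}, and has bounded initial values. The noise $e$ is a centered random function that is bounded in $W^{1,\infty}$. For a smooth output map $h$ and an unknown input $u^*\in\cU$, each experiment returns $\vartheta$ and the curve $z=h(x^*(\cdot,\vartheta))+e$. Tikhonov-regularized least squares is problem \eqref{eq:saa} with
\[
T(u,\xi)=\tfrac12\int|h(x^u(t,\vartheta))-z(t)|^2\dd\nu(t).
\]
After adding one state and a cutoff, Assumption~\ref{a:smooth} holds.

The function $\Theta$ from the proof of Proposition~\ref{prop:expansion} is now
\[
\Theta(w,0)=\int_0^1\Big[\tfrac12|h(\zeta)-z|^2+(h(\zeta)-z)^TDh(\zeta)X_y(\zeta)\Big]\dd t+\tfrac12\big|h(\Psi(y(1),\zeta(1)))-z(1)\big|^2 .
\]
Let $A(\vartheta)w\coloneqq Dh(x^*)(X_y+\zeta^w)\in L^2(\nu)$, where, along $x^*$,
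\[
\dot\zeta^w=Df^*\zeta^w+[X_y,f^*]+\sum_{i<j}a_{ij}[f_i,f_j],\qquad\zeta^w(0)=0.
\]
The adjoint state and the derivatives of $\Theta$ are affine in $e$, so expectations may be computed with $e=0$. In that case, the adjoint of the original state vanishes. We obtain $S=0$ and
\begin{align}\label{eq:leastsquares}
\begin{gathered}
(\ell(\xi),w)=-(e,A(\vartheta)w),\qquad(Qw,w)=\E\big[\|A(\vartheta)w\|^2\big],\\
2\cL(t,y,v)=y^TR(t)y=\E\big[|Dh(x^*)X_y|^2\big].
\end{gathered}
\end{align}

\begin{theorem}\label{thm:inverse}
In this setting, let $R(t)$ be positive definite for all $t\in[0,1]$.
\begin{enumerate}
\item Assumption~\ref{a:growth} holds.
\item Let $h(x)=x$, and let the covariance operator of $e$ on $L^2(\nu)$ be injective. Let $\mathbb{B}_\rho\subset V(t)$ a.e.\ on an open interval $I$, for some $\rho>0$. Suppose that, for some $t\in I$ and $1\le i<j\le m$, the random vectors $f_1,\dots,f_m,[f_i,f_j]$ at $x^*(t,\vartheta)$ are linearly independent in $L^2(P;\R^n)$. Then Assumption~\ref{a:brackets} holds. Hence, for $\alpha_N\to0$, the estimator $u_N$ is consistent in $L^2$ if and only if $N\alpha_N\to\infty$.
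\item Let Assumption~\ref{a:interior} hold, and regard $W(t)$ as a skew-symmetric matrix. Then
\[
\kappa^*=\operatorname*{ess\,sup}_{t\in(0,1)}\ \max_{\beta\in\mathbb{C}^m,\,|\beta|=1}\ \frac{|\bar\beta^TW(t)\beta|^2}{4\,\bar\beta^TR(t)\beta}.
\]
\end{enumerate}
\end{theorem}

For example, the rank and bracket conditions hold along every trajectory of the fully observed unicycle, for which $f_1=(\cos x_3,\sin x_3,0)$ and $f_2=(0,0,1)$.

\begin{proof}
(a) Let $y=y[u-u^*]$ and $\varphi(t)^2\coloneqq\E[|h(x^u(t))-h(x^*(t))|^2]$. Then $g(u)-g(u^*)=\frac12\int\varphi^2\dd\nu$. By $x^u=\Psi(y,\zeta)$ and \eqref{eq:zetabound},
\[
|y(t)|\le C\Big(\varphi(t)+|y(t)|^2+\int_0^t|y|\dd s\Big).
\]
Fix $r>0$ so small that the quadratic term can be absorbed when $|y|\le r$. Let $[0,t_1]$ be the largest initial interval on which $|y|\le r$. There, Gronwall's inequality gives $|y(t)|\le C(\varphi(t)+\|\varphi\|_{L^1})$. If $t_1=1$, the growth estimate follows. Otherwise $|y(t_1)|=r$, and the Lipschitz continuity of $y$ gives $\|y\|_{L^2(0,t_1)}\ge c$. Hence $\|\varphi\|_{L^2}\ge c$. The estimate follows again, because $\|u-u^*\|_*$ is bounded.

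(b) Let $a$ have the single nonzero component $a_{ij}=1_I$. Suppose that a map $B$ as in Assumption~\ref{a:brackets} exists. It is linear, since $\E\ell=0$ by \eqref{eq:leastsquares}. With $y=-B^*(a|_I)$ and $w=(y,a)$, we get $(\ell(\xi),w)=0$ almost surely. Injectivity of the covariance gives $A(\vartheta)w=0$, that is, $X_y+\zeta^w=0$. Taking expected inner products with $f_1,\dots,f_m$ and inverting $R$ shows that $y$ agrees a.e.\ with an absolutely continuous function. Differentiating $X_y+\zeta^w=0$, we find that the terms containing $f^*$ cancel. Thus $X_{\dot y}+[f_i,f_j]=0$ for a.e.\ $t\in I$, almost surely. Linear independence is an open condition in $t$, so this is a contradiction.

(c) We claim that $\mu(\kappa)=0$ if and only if
\begin{align}\label{eq:pointwise}
\Lambda_\kappa(t,b)+W(t)\cdot b\ge0\quad\text{for a.e. }t\text{ and all }b\in\mathbb{A}.
\end{align}
Sufficiency follows from $Q\succeq0$. For necessity, take $w=(0,sa)$, use $\Lambda_\kappa(t,sb)\le s\Lambda_\kappa(t,b)$ for $s\in(0,1)$, and let $s\downarrow0$. This gives $\int_0^1[\Lambda_\kappa(t,a)+W\cdot a]\dd t\ge0$ for all $a$, which implies \eqref{eq:pointwise}.

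By the definition of $\Lambda_\kappa$, condition \eqref{eq:pointwise} means that $\av{\eta^TR\eta+\eta^TW\dot\eta+\kappa|\dot\eta|^2}\ge0$ for all feasible loops. This expression is quadratic in $\eta$, so feasibility may be dropped. By Parseval's identity, the condition is equivalent to $R+\mathrm i\omega W+\kappa\omega^2\succeq0$ for all $\omega\in\R$. Testing with a unit vector $\beta$ and minimizing over $\omega$ gives the formula.
\end{proof}

\section{Discussion}

The dependence on the strong convexity parameter in \cite{MM} can be removed for optimal values and criticality measures. These quantities do not, however, reveal whether the computed control is accurate. Under the growth and bracket assumptions, accuracy in $L^2$ requires $N\alpha_N\to\infty$. For interior solutions in $W^{1,2}$, each choice $N^{-1}\ll\alpha_N\ll N^{-1/2}$ restores consistency and the Gaussian limit, and lowers the asymptotic mean excess cost.

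The effect requires the Goh condition to hold in the mean but not scenario by scenario. Centered observation noise produces the first property automatically, which makes inverse problems the natural setting. Our results concern global SAA solutions. We have not derived limit distributions in the presence of boundary arcs, and we have not treated problems in which Assumption~\ref{a:growth} fails, such as recovery from terminal observations alone.

\appendix
\section{Averaging of oscillating controls}\label{sec:averaging}

We prove Proposition~\ref{prop:averaging}. By Lemma~\ref{lem:test}(b), $\E\ell=0$. By Assumption~\ref{a:interior}, the coefficients of $\cL$ are continuous in $t$, and $\mathbb{B}_\rho\subset V(t)$ for all $t$ and some $\rho>0$. Since $V(t)$ is convex and $u^*$ is uniformly continuous, there are $\theta_k\in(0,1)$ with $\theta_k\to1$, and $\omega_k\to0$, such that
\begin{align}\label{eq:freeze}
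\theta_kV(t)\subset V(s),\qquad|\cL(s,y,\theta v)-\cL(t,y,v)|\le\omega_k|y|^2,
\end{align}
whenever $|t-s|\le2/k$, $\theta\in[\theta_k^2,1]$, and $|v|\le\operatorname{diam}U$. \emph{Slowing} a periodic curve by $\theta$ means replacing $\eta$ by $\eta(\theta\,\cdot)$. This multiplies velocities and the area rate by $\theta$, and it preserves $\av\eta$ and $\av{|\eta|^2}$.

\begin{proof}[Proof of Proposition~\ref{prop:averaging}]
\emph{Step 1: coercivity.}
Lemma~\ref{lem:test}(a) without loops, Assumption~\ref{a:growth}, and density give $Q_{11}\succeq\delta$.

Let $\eta$ be feasible at $t$. We slow it by $\theta_k^2$ and apply Lemma~\ref{lem:test}(a), with $y=0$, on an interval of length $1/k$ whose closure contains $t$. Since $K$ has a bounded kernel, $(Qw,w)=O(k^{-2})$. We use Assumption~\ref{a:growth}, multiply by $k$, and let $k\to\infty$. This gives
\begin{align}\label{eq:loopcoercive}
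c_0(t,\eta)\ge\tfrac\delta2\av{|\eta|^2}.
\end{align}
For loops contained in a line, the cubic part of $\cL$ vanishes. Hence $R(t)\succeq\delta$.

\emph{Step 2: properties of $\Lambda_\kappa$.}
By definition, $\Lambda_\kappa(t,\cdot)$ is convex. By \eqref{eq:loopcoercive}, it is nonnegative, and the zero loop gives $\Lambda_\kappa(t,0)=0$. Let $b$ have a single nonzero component. A circle with speed $s\le\rho$ and area rate $b$ costs at most $C|b|^2/s^2+\kappa s^2/2$. The choice $s^2=\min\{\rho^2,|b|/\sqrt\kappa\}$, with $s=\rho$ for $\kappa=0$, gives the upper bound in (c). Convexity extends it to all $b$.

It follows that $\Lambda_\kappa(t,\cdot)$ is locally Lipschitz continuous, uniformly in $t$. Slowing, \eqref{eq:freeze}, and \eqref{eq:loopcoercive} give
\[
\Lambda_\kappa(s,\theta_kb)\le(1+2\omega_k/\delta)\Lambda_\kappa(t,b)\quad\text{for }|t-s|\le2/k.
\]
Thus $\Lambda_\kappa$ is continuous. The substitution $\eta\mapsto\lambda\eta(\cdot/\lambda)$ preserves velocities and shows that $\Lambda_{\lambda^2\kappa}(t,\lambda b)=\lambda^2\Lambda_\kappa(t,b)$. This gives the homogeneity in (c).

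Put $\bar\Lambda(t,y,b)\coloneqq\frac12y^TR(t)y+y^TS(t)b+\Lambda_\kappa(t,b)$. For $w=(y,a)\in\cH$, let $\bar y_i$ and $\bar a_i$ be the averages of $y$ and $a$ over the cell $((i-1)/k,i/k)$. The corresponding step functions converge to $y$ and $a$ in $L^2(0,1)$. Since $\bar\Lambda$ is continuous with quadratic growth, Vitali's theorem gives
\begin{align}\label{eq:riemann}
\frac1k\sum_{i=1}^k\bar\Lambda(i/k,\bar y_i,\theta_k\bar a_i)\to\int_0^1\bar\Lambda(t,y,a)\dd t .
\end{align}
The same holds without the factor $\theta_k$.

\emph{Step 3: the lower bound.}
The functions $\eta_\varepsilon\coloneqq y[v_\varepsilon]/\varepsilon$ are bounded in $\cH_1$. By Proposition~\ref{prop:expansion} and the compactness of $K$, it suffices to prove
\begin{align}\label{eq:liminf}
\liminf\int_0^1\big[\cL(t,\eta_\varepsilon,v_\varepsilon)+\tfrac\kappa2|v_\varepsilon|^2\big]\dd t\ge\int_0^1\bar\Lambda(t,y,a)\dd t.
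\end{align}
Fix $k$. By the $L^2$-bound, there are points $t_i$ within $\sqrt\varepsilon$ of $i/k$ such that $|\eta_\varepsilon(t_i)|\le C\varepsilon^{-1/4}$. We may take $t_0=0$ and $t_k=1$.

The curve $s\mapsto\eta_\varepsilon(\varepsilon s)$, $\varepsilon s\in[t_{i-1},t_i]$, has velocity $v_\varepsilon(\varepsilon s)$. We close it by a straight segment traversed at speed $\rho$. Measured in the time $t=\varepsilon s$, this segment lasts $O(\varepsilon^{3/4})$. It contributes $O(\varepsilon^{1/4})$ to the integral of any quantity of at most quadratic growth in the position.

We extend the closed curve periodically and slow it by $\theta_k$. The resulting curve $\gamma$ has velocities in $V(i/k)$. As $\varepsilon\to0$, weak convergence gives $\av\gamma\to\bar y_i$ and $\av{\gamma\wedge\dot\gamma}\to\theta_k\bar a_i$. Applying \eqref{eq:shift} to the loop $\gamma-\av\gamma$ yields
\[
\av{\cL(i/k,\gamma,\dot\gamma)+\tfrac\kappa2|\dot\gamma|^2}\ge\bar\Lambda(i/k,\av\gamma,\av{\gamma\wedge\dot\gamma}).
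\]
By \eqref{eq:freeze}, it follows that
\[
\int_{t_{i-1}}^{t_i}\big[\cL(t,\eta_\varepsilon,v_\varepsilon)+\tfrac\kappa2|v_\varepsilon|^2+\omega_k|\eta_\varepsilon|^2\big]\dd t\ge\frac1k\bar\Lambda(i/k,\bar y_i,\theta_k\bar a_i)-o(1).
\]
We sum over $i$, let $\varepsilon\to0$, and then let $k\to\infty$. With \eqref{eq:riemann}, this proves \eqref{eq:liminf}.

The integrand $\cL-\frac\delta4|y|^2$ satisfies \eqref{eq:loopcoercive} with $\delta/2$ in place of $\delta$. Hence Step~2 and \eqref{eq:liminf} apply to it as well. For $\kappa=0$ and $a=0$, this gives the second assertion in (a), because $\|\eta_\varepsilon-y\|_{\cH_1}^2=\int_0^1(|\eta_\varepsilon|^2-|y|^2)\dd t+o(1)$.

\emph{Step 4: the upper bound.}
Let $w=(y,a)$. Choose Lipschitz functions $y^k\to y$ in $\cH_1$ with $y^k(0)=0$. For each cell, choose a convex combination of loops feasible at $i/k$, with mean area rate $\bar a_i$ and mean cost at most $\Lambda_\kappa(i/k,\bar a_i)+1/k$. Divide the cell in proportion to the weights, and assign to each piece its loop, slowed by $\theta_k^2$. By \eqref{eq:freeze}, Lemma~\ref{lem:test}(a) applies with $\theta=\theta_k$.

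By \eqref{eq:freeze} and \eqref{eq:loopcoercive}, the integral over $(0,1)$ of the costs $c_\kappa$ of the assigned loops is at most
\[
\Big(1+\frac{2\omega_k}\delta\Big)\Big(\frac1k\sum_{i=1}^k\Lambda_\kappa(i/k,\bar a_i)+\frac1k\Big),
\]
which tends to $\int_0^1\Lambda_\kappa(t,a)\dd t$. By \eqref{eq:loopcoercive}, the integrals of $\av{|\eta|^2}$ are bounded uniformly in $k$. Since $|b(\eta)|^2\le C\av{|\eta|^2}$, the step functions $a^k$ formed by the area rates are bounded in $\cH_2$. Their cell averages are $\theta_k^2\bar a_i$, so $a^k\rightharpoonup a$. As $K$ is compact and $y^k\to y$ strongly, $w^k\coloneqq(y^k,a^k)$ satisfies $(Qw^k,w^k)\to(Qw,w)$.

For each $k$, take the controls from Lemma~\ref{lem:test}(a). The limits of $\|v_\varepsilon\|_*/\varepsilon$ are bounded uniformly in $k$, and the weak topology is metrizable on bounded sets. Letting $k\to\infty$ sufficiently slowly as $\varepsilon\to0$, we obtain $w[v_\varepsilon]/\varepsilon\rightharpoonup w$ and $\limsup[\Gamma_\varepsilon(v_\varepsilon)+\frac\kappa2\|v_\varepsilon\|^2]\le\cF_\kappa(w)$. Together with (a), this proves (b).

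Finally, write $w[v_\varepsilon]/\varepsilon=(\eta_\varepsilon,a_\varepsilon)$ for this sequence. Assumption~\ref{a:growth} and $|a_\varepsilon|\le\frac12|\eta_\varepsilon||v_\varepsilon|$ give
\[
\Gamma_\varepsilon(v_\varepsilon)+\tfrac\kappa2\|v_\varepsilon\|^2\ge\tfrac\delta2\|\eta_\varepsilon\|_{\cH_1}^2+\tfrac\kappa2\|v_\varepsilon\|^2
\ge c\big(\|\eta_\varepsilon\|_{\cH_1}^2+\|a_\varepsilon\|^2+\sqrt\kappa\|a_\varepsilon\|_{L^1}\big).
\]
Weak lower semicontinuity of the right-hand side yields the lower bound on $\cF_\kappa$ in (c).
\end{proof}

\end{document}
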